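# SIMULTANEOUS APPROXIMATION BY NEURAL NETWORKS WITH ONE THRESHOLD AND A NONSMOOTH TRANSFER FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider networks with one hidden layer in which all neurons have the same threshold. We prove that every non-polynomial transfer function $\sigma\in C^m(\mathbb R)$, $m\ge0$, has a threshold for which these networks are dense in $C^m([-1,1]^d)$. Suppose further that, on some interval, $\sigma$ has Hölder smoothness $\kappa>m$ and is a polynomial on no subinterval. Then a generic threshold in that interval gives the Jackson order $n^{-(s-r)/d}$, simultaneously for the derivatives of order $r\le m$, for functions of Hölder smoothness $s$ with $m<s<m+d(\kappa-m+\frac12)$. If polynomial pieces are allowed, the convergence can be arbitrarily slow for every threshold.

2020 *Mathematics Subject Classification.* 41A25, 41A28, 41A30.

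*Key words and phrases.* simultaneous approximation, neural network, threshold, non-vanishing point, Jackson estimate.

## 1. Introduction

A neural network with a transfer function $\sigma$, an input $x\in\mathbb R^d$ and $n$ hidden neurons has the form
$$\sum_{i=1}^n a_i\sigma(w_i\cdot x+b_i),$$
with weights $w_i$ and thresholds $b_i$. For continuous $\sigma$, these networks are dense on compact sets exactly when $\sigma$ is not a polynomial [8]. Orders of approximation have been obtained for smooth $\sigma$ [12], for $\sigma$ satisfying decay or Fourier conditions [14, 18], and for truncated powers [10, 17, 19].

Hahm [6] sought the order of simultaneous approximation of $f\in C^m[0,1]$ and its derivatives when $\sigma$ is *sigmoidal*, that is, has limits $0$ at $-\infty$ and $1$ at $+\infty$. For the squashing function $1/(1+e^{-t})$, he obtained the bound $c_1\omega(f^{(r)},n^{-1/2})+c_2/n$. His networks have the special form
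$$N(x)=\sum_{i=1}^n a_i\sigma(w_i\cdot x+b), \tag{1}$$
with one threshold and arbitrarily small weights. The threshold is a *non-vanishing point*, at which no derivative of $\sigma$ is zero.

The same device underlies Mhaskar's Jackson estimate for infinitely differentiable $\sigma$ [12] and Hornik's one-threshold density theorem for locally analytic $\sigma$ [7]. For other $\sigma$, the usual proof of density mollifies $\sigma$ and so needs an interval of thresholds [7, 15]. The cited estimates for finitely smooth $\sigma$ also let the thresholds vary.

We show that non-vanishing points have a substitute even when $\sigma$ is nowhere differentiable. The results for the networks (1) are as follows.

* Every non-polynomial $\sigma\in C^m(\mathbb R)$ has one threshold that gives density in $C^m$ in all dimensions (Theorem 3.3).
* For a continuous sigmoidal $\sigma$, every $b$ with $\sigma(b)\ne0$ gives uniform density, with at most three exceptions (Theorem 3.4).
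* If $\sigma$ has Hölder smoothness $\kappa>m$ on an interval and is a polynomial on no subinterval, then a generic threshold there gives the order $n^{-(s-r)/d}$, with arbitrarily small weights. Here $r\le m$ is the order of the derivative, and the smoothness $s$ of the target satisfies $m<s<m+d(\kappa-m+\frac12)$ (Theorem 3.8).
* For some piecewise linear $\sigma$, no threshold gives any power order, even for the target $x^2$ (Theorem 3.10).

The threshold in Theorem 3.8 is found by a category argument. The weights depend on the target, and we do not bound the coefficients $a_i$. We claim no matching lower bound for an individual $\sigma$.

The main idea is to magnify $\sigma$ near $b$. At a generic point, all translates of the resulting limits are already available from the single threshold $b$. This is a category analogue of a principle of Preiss for tangent measures [16], and it is proved by Fort's argument [5]. The magnification follows Zalcman's rescaling lemma [20]. For the order we also use the ridgelet formula [3, 13], Bakhvalov's random quadrature [2], and Matoušek's method of reducing a measure [11], which Siegel [17] applied to networks.

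## 2. Preliminaries

We fix integers $m\ge0$ and $d\ge1$, a function $\sigma\in C^m(\mathbb R)$, and the cube $Q=[-1,1]^d$. The letter $C$ denotes constants that may change from line to line. The univariate polynomials of degree at most $k$ form the space $\Pi_k$, with $\Pi_{-1}=\{0\}$. We put $\Delta_hv(t)=v(t+h)-v(t)$. If $s=k+\theta$ with $k$ an integer and $0<\theta\le1$, then $\mathcal H^s$ is the space of $C^k$ functions whose $k$-th derivatives are Hölder continuous with exponent $\theta$.

Let $\Sigma_n(b,\rho)$ be the set of networks (1) with all $|w_i|<\rho$, and put
$$\Sigma(b,\rho)=\bigcup_n\Sigma_n(b,\rho),\qquad \mathcal N_n(b)=\bigcap_{\rho>0}\overline{\Sigma_n(b,\rho)},$$
with closures in $C^m(Q)$. Clearly $\mathcal N_n(b)+\mathcal N_k(b)\subset\mathcal N_{n+k}(b)$.

Fix a real even Schwartz function $V$, on $\mathbb R$ or $\mathbb R^d$ as needed, such that $\widehat V=1$ for $|\xi|\le\frac12$ and $\widehat V=0$ for $|\xi|\ge1$. Let $V_\lambda$ be the convolution operator with multiplier $\widehat V(\xi/\lambda)$. The *dyadic pieces* of $u$ are $u_0=V_1u$ and $u_j=V_{2^j}u-V_{2^{j-1}}u$ for $j\ge1$. For $T\ge1$ we put
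$$\|u\|_*=\sup_t\big(|u(t)|+\|u\|_{L_2[t-T,t+T]}\big).$$

We use the following known facts.

(a) (Whitney and Marchaud; see [4].) Let $I$ be a compact interval and $0\le r<\kappa<q$, with $r,q$ integers. The continuous functions with $|\Delta_h^qv(t)|\le h^\kappa$ whenever $[t,t+qh]\subset I$ belong to $C^r(I)$. They form a relatively compact set in $C^r(I)/\Pi_{q-1}$.

(b) (Jackson and Bernstein.) If $\|g\|_*\le1$ and $\|\Delta_y^qg\|_*\le y^\kappa$ for $y>0$, then
$$\|g-V_\lambda g\|_*\le C\lambda^{-\kappa},\qquad \|g_j^{(k)}\|_*\le C_k2^{j(k-\kappa)}.$$
The usual proofs use only translation invariance and Minkowski's inequality, so the constants do not depend on $T$.

(c) If $2\le p<\infty$ and $X_l$ are independent random elements of $L_p$ with mean zero, then $\mathbb E\|\sum X_l\|_p\le C_p(\sum\mathbb E\|X_l\|_p^2)^{1/2}$.

(d) (Lovett and Meka [9], after a passage to the limit.) Let $v_j\in\mathbb R^M$ and $\lambda_j\ge0$ be finitely many vectors and numbers with $\sum_je^{-\lambda_j^2/16}\le M/16$. Then some $\chi\in[-1,1]^M$ has at least $M/2$ coordinates equal to $\pm1$ and satisfies $|\chi\cdot v_j|\le\lambda_j|v_j|$ for all $j$.

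The first lemma will select the threshold.

**Lemma 2.1.** *Let $J$ be an open interval and $X$ a separable metric space. Let $\mathcal A(t,\rho)\subset X$, for $t\in J$ and $\rho>0$, increase with $\rho$. Suppose that $O(U,\rho)=\{t:\mathcal A(t,\rho)\cap U\ne\emptyset\}$ is open for every open $U$. Then every $b$ in a residual subset of $J$ has the following property. If $t_k\to b$, $\rho_k\to0$, $u_k\in\mathcal A(t_k,\rho_k)$ and $u_k\to u$, then $u\in\overline{\mathcal A(b,\rho)}$ for all $\rho>0$.*

*Proof.* Remove the boundaries of the sets $O(U,\rho)$, for $U$ in a countable base and rational $\rho$. These boundaries are nowhere dense. If $u$ lies in such a set $U$, then $t_k\in O(U,\rho)$ for large $k$. Hence $b$ lies in the closure of $O(U,\rho)$, and so in $O(U,\rho)$. □

The second lemma will replace an integral of neurons by a finite sum.

**Lemma 2.2.** *Let $\mu$ be a probability measure on a compact metric space, and let $\mathcal V$ be a space of real continuous functions of dimension at most $n$. Let $\mathcal F$ be a countable family of real continuous functions, with numbers $\lambda_h\ge1$ such that $\sum_{h\in\mathcal F}e^{-\lambda_h^2/16}\le n$. Then some probability measure $\mu'$ supported on at most $128n$ points agrees with $\mu$ on $\mathcal V$ and satisfies*
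$$\Big|\int h\,d(\mu-\mu')\Big|\le C\lambda_h^2\Big(\frac{\|h\|_{L_2(\mu)}}{\sqrt n}+\frac{\|h\|_\infty}{n}\Big),\qquad h\in\mathcal F.$$

*Proof.* By compactness we may take $\mathcal F$ finite. By Carathéodory's theorem we may take $\mu$ finitely supported, keeping the integrals of $\mathcal V$ and of all $h$ and $h^2$.

Suppose that the current measure $\nu$ has $M\ge128n$ atoms $\theta_i$ with masses $\nu_i$. The set $I=\{i:\nu_i\le2/M\}$ has at least $M/2$ elements. Apply (d) to the vectors $(\nu_iu(\theta_i))_{i\in I}$. Take $\lambda=0$ for $u$ in a basis of $\mathcal V+\mathbb R$, and $\lambda=\lambda_h$ for $u=h$ and $u=h^2$. This is allowed since $3n+1\le|I|/16$.

After a change of sign, at least $M/8$ coordinates of $\chi$ equal $-1$. Replace $\nu_i$ by $\nu_i(1+\chi_i)$ for $i\in I$. We get a probability measure with at most $7M/8$ atoms and the same integrals on $\mathcal V$. For $u=h$ and $u=h^2$, the integral changes by at most $\lambda_h(2/M)^{1/2}\|u\|_{L_2(\nu)}$.

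Repeat until $M<128n$. The sum of $M^{-1/2}$ over the steps is at most $Cn^{-1/2}$. If $B$ is the largest value of $\|h\|_{L_2(\nu)}$ during the process, then
$$B^2\le\|h\|_{L_2(\mu)}^2+C\lambda_hn^{-1/2}\|h\|_\infty B.$$
Thus $B\le\|h\|_{L_2(\mu)}+C\lambda_hn^{-1/2}\|h\|_\infty$. The total change in the integral of $h$ is at most $C\lambda_hn^{-1/2}B$. □

## 3. Main results

We first choose the threshold and prove the density results. Then we obtain the order of approximation.

We say that $\sigma$ is *nowhere polynomial* on an open interval $J$ if it is a polynomial on no subinterval. Suppose that this holds, and let $\Phi'=\sigma^{(m)}$. For $q\ge2$ and $F\in C^1$,
$$\Delta_y^qF(t)=y\int_0^qF'(t+yz)k_q(z)\,dz, \tag{2}$$
where $k_q$ is a step function with integral zero.

For $p\ge0$, let $\mathcal A_p(t,\rho)\subset C^m[-1,1]$ consist of the functions
$$a\sigma(t+hx)+P(x),\qquad a\in\mathbb R,\quad |h|<\rho,\quad P\in\Pi_{p-1}.$$
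For $q\ge2$, let $\mathcal B_q(t,\rho)\subset C[-1,1]$ consist of the functions
$$u(x)=a\Delta_{hx}^q\Phi(t),\qquad a\in\mathbb R,\quad |h|<\rho,\quad \sup_{0<|x|\le1}|u(x)/x|<1.$$
All these families satisfy the hypothesis of Lemma 2.1. For $\mathcal B_q$ this follows from (2). Let $U_k$ be the open set of $t\in J$ such that $\sigma$ is $C^k$ near $t$ and $\sigma^{(k)}(t)\ne0$.

We call $b\in J$ *generic* if it has the property of Lemma 2.1 for all $\mathcal A_p$ and $\mathcal B_q$, and lies on the boundary of no $U_k$. The generic points form a residual set that does not depend on $d$. If $b$ is generic and $\sigma$ is $C^k$ near $b$, then $b\in\overline{U_k}$, so $\sigma^{(k)}(b)\ne0$. A generic point is *smooth* if $\sigma$ is $C^k$ near it for each $k$, and *rough* otherwise.

At smooth points the argument of [6, 12] applies.

**Lemma 3.1.** *If $b$ is smooth, then $\mathcal N_{\ell^d}(b)$ contains all polynomials of degree less than $\ell$ in each variable.*

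*Proof.* For $\beta\in\{0,\dots,\ell-1\}^d$, the function $h^{-|\beta|}\Delta_{hx_1}^{\beta_1}\cdots\Delta_{hx_d}^{\beta_d}\sigma(b)$ is a network (1) with weights in $h\{0,\dots,\ell-1\}^d$. It equals $x^\beta$ times an average of $\sigma^{(|\beta|)}(b+hv\cdot x)$ over a bounded set of vectors $v$. Hence it tends to $\sigma^{(|\beta|)}(b)x^\beta$ in $C^m(Q)$ as $h\to0$. □

At rough points we magnify. For given $q$ and $T\ge1$, put
$$\Omega_v(t,h)=|\Delta_h^qv(t)|+\Big(\int_{-T}^T|\Delta_h^qv(t+hz)|^2dz\Big)^{1/2}.$$

**Lemma 3.2.** *Let $v\in\mathcal H^\kappa$ near $b$, let $A>\kappa$ be an integer, and let $q=A+1$. Suppose that $v$ is $C^{A-1}$ in no neighborhood of $b$. For each $T\ge1$ there are $t_k\to b$, $h_k\to0^+$ and $a_k$ such that $S_k=a_kv(t_k+h_k\,\cdot)$ satisfies*
$$\Omega_{S_k}(0,1)=1,\qquad \Omega_{S_k}(t,y)\le2^{A+1}\max(y^\kappa,y^A) \tag{3}$$
*for $|t|\le k$ and $0<y\le k$. There are also $P_k\in\Pi_{q-1}$ such that $S_k+P_k\to S$ in $C^r$ on compact sets, for every integer $r<\kappa$. The limit $S$ satisfies (3) for all $t$ and all $y>0$, and it is not a polynomial.*

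*Proof.* Fix a small $R\le1/k$. For $\varepsilon>0$ consider the bounded function
$$\Psi(t,h)=\frac{(R-|t-b|)^A\,\Omega_v(t,h)}{\max(\varepsilon h^\kappa,h^A)},\qquad |t-b|\le R,\quad 0<h\le R.$$
Its supremum tends to infinity as $\varepsilon\to0$. Otherwise $|\Delta_h^qv|\le Ch^A$ near $b$, and (a) gives $v\in C^{A-1}$ there.

Choose $(t_k,h_k)$ where $\Psi$ exceeds half its supremum, and put $\delta=R-|t_k-b|$. Since $\Psi(t_k,h_k)\le C(\delta/h_k)^A$, we have $\delta\ge2kh_k$ for small $\varepsilon$. For $|t|\le k$ and $0<y\le k$, the inequality $\Psi(t_k+h_kt,h_ky)\le2\Psi(t_k,h_k)$ then gives (3) after normalization.

Choose $P_k$ so that $S_k+P_k$ vanishes at $0,\dots,q-1$. By (a), a subsequence converges. If $S$ were a polynomial, then $\Delta_y^qS(t)$ would be a polynomial in $y$ divisible by $y^q$. By (3) it is $O(y^A)$ as $y\to\infty$, so it would vanish. This contradicts $\Omega_S(0,1)=1$. □

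**Theorem 3.3.** *Let $\sigma\in C^m(\mathbb R)$ be non-polynomial. Then there is $b$ such that $\Sigma(b,\infty)$ is dense in $C^m(Q)$ for every $d$. If $\sigma$ is nowhere polynomial on $J$, then $\Sigma(b,\rho)$ is dense for every generic $b\in J$ and every $\rho>0$.*

*Proof.* Univariate density puts all powers of linear forms in the closure, and these span the polynomials. So we may assume $d=1$.

Put $\phi=\sigma^{(m)}$. Every continuous functional on $C^m[-1,1]$ has the form $\sum_{k<m}c_kf^{(k)}(0)+\int f^{(m)}d\lambda$. Suppose that such a functional annihilates $\Sigma(b,\rho)$, and that $\sigma^{(k)}(b)\ne0$ for $k\le m$. Applying it to $\sigma(b+wx)$ and letting $w\to0$ gives $c_k=0$ successively. Hence
$$\int\phi(b+wx)\,d\lambda(x)=0,\qquad |w|<\rho. \tag{4}$$
As $\phi(b)\ne0$, it suffices to prove that $\lambda$ is carried by $\{0\}$.

*Case 1: $\sigma$ is nowhere polynomial on $J$, and $b\in J$ is generic.* Lemma 3.1 settles smooth points, so let $b$ be rough. Apply Lemma 3.2 to $v=\Phi$, with $\kappa=T=1$ and $A$ large.

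By (2) and (4), each $u\in\mathcal B_q(b,\rho/q)$ satisfies $\int_{x\ne0}u(x)x^{-1}d\lambda=0$. By dominated convergence, the same holds on the closure of this family.

Fix $c\in\mathbb R$ and $|w|\le1$. By (3), for large $k$ the function $x\mapsto2^{-A-2}\Delta_{wx}^qS_k(c)$ lies in $\mathcal B_q(t_k+h_kc,2h_k)$. These functions converge uniformly. Since $b$ is generic, we obtain
$$\int_{x\ne0}\Delta_{wx}^qS(c)\,x^{-1}d\lambda(x)=0 .$$
The same identity holds for every mollification $F$ of $S$. Differentiating $j\ge q$ times at $w=0$ gives
$$F^{(j)}(c)\,\Big(\sum_{i=0}^q(-1)^{q-i}\binom qi i^j\Big)\int x^{j-1}d\lambda=0 .$$
The sum counts the surjections from $j$ points onto $q$ points, so it is positive. Since $S$ is not a polynomial, we can choose $F$ and $c$ with $F^{(j)}(c)\ne0$. Thus all moments of $x^{q-1}\lambda$ vanish, and $\lambda$ is carried by $\{0\}$.

*Case 2: every interval has a subinterval on which $\sigma$ is a polynomial.* Since $\phi\not\equiv0$, there is a maximal open interval $(\alpha,\beta)$ on which $\sigma$ equals a polynomial $P$ of degree at least $m$. Reflecting if necessary, we may assume $\beta<\infty$. Choose $b\in(\alpha,\beta)$ with $P^{(k)}(b)\ne0$ for $k\le m$ and
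$$\ell:=\beta-b<\ell':=b-\alpha .$$

Let (4) hold with $\rho=\infty$. The polynomial $w\mapsto\int P^{(m)}(b+wx)\,d\lambda$ vanishes near $0$, hence identically. So $\lambda$ annihilates all dilates of $\theta(t)=(\phi-P^{(m)})(b+t)$. This function vanishes on $(-\ell',\ell)$, and $\ell\in\operatorname{supp}\theta$ by maximality.

Suppose that $R=\max\{|x|:x\in\operatorname{supp}\lambda\}$ is positive. Reflecting $\lambda$ if necessary, we may assume $R\in\operatorname{supp}\lambda$. Then
$$\int_{(0,R]}\theta(\ell e^ux/R)\,d\lambda(x)=0\qquad\text{for }u<\log(\ell'/\ell).$$
In the variable $\log(R/x)$, the left side is a convolution of two measures on $[0,\infty)$, each having $0$ in its support. By Titchmarsh's convolution theorem it cannot vanish near $u=0$. Hence $R=0$. □

For bounded transfer functions we can say more about which thresholds work.

**Theorem 3.4.** (i) *Let $m\ge1$, and let $\sigma\in C^m(\mathbb R)$ be bounded. Then $\Sigma(b,\infty)$ is dense in $C^m(Q)$ if and only if $\sigma^{(k)}(b)\ne0$ for $0\le k\le m$ and $\sigma(b+\cdot)-\sigma(b)$ is not odd.*

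(ii) *Let $\sigma$ be continuous and sigmoidal. Then $\Sigma(b,\infty)$ is dense in $C(Q)$ for all $b$ with $\sigma(b)\ne0$, with at most three exceptions.*

*Proof.* The conditions in (i) are necessary. If one of them fails, then either all networks have zero $k$-th derivatives at $0$, or they all satisfy $N(x)+N(-x)=2N(0)$.

Suppose that $\sigma^{(k)}(b)\ne0$ for $k\le m$ and that density fails. Then (4) holds for all $w$, with some $\lambda$ not carried by $\{0\}$. Take the even or odd part of $\lambda$ and pass to logarithmic variables. We find a sign $\varsigma$ and a nonzero finite measure $\nu$ on $[0,\infty)$ such that $H_b*\nu$ is constant, where
$$H_b(u)=\phi(b+e^u)+\varsigma\,\phi(b-e^u).$$

We use the following observation. Let $H$ be continuous and bounded near $-\infty$, with $H*\nu$ constant. If $h=H*\chi$ is $O(e^{-u})$ at $+\infty$ for every $\chi\in C_c^\infty$, then $H=0$. Indeed, letting $u\to\infty$ shows that $h*\nu=0$. By Wiener's theorem, $\widehat h$ vanishes on an interval where $\widehat\nu\ne0$. But $\widehat h$ is the distributional boundary value of a function analytic in $0<\operatorname{Im}\zeta<1$. So $h=0$.

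In (i), integration by parts gives the required decay for $H_b$. Thus the bounded function $\sigma(b+t)+\varsigma(-1)^m\sigma(b-t)$ has zero $m$-th derivative, and so is constant. Either $\sigma'(b)=0$ or $\sigma(b+\cdot)-\sigma(b)$ is odd, contrary to the assumptions.

In (ii), let $b\ne b'$ be exceptional with the same sign $\varsigma$ and measures $\nu,\nu'$. For $\chi\in C_c^\infty(0,\infty)$, a shift of the variable gives
$$\int\big(\sigma(b\pm e^ut)-\sigma(b'\pm e^ut)\big)\chi(t)\,dt=O(e^{-u}).$$
The observation, applied with $\nu*\nu'\ne0$, gives $H_b=H_{b'}$. Put $D=\sigma(b+\cdot)-\sigma(b'+\cdot)$.

If $\varsigma=1$, then $D$ is odd. This is impossible since $\int_{-R}^RD\to b-b'$. If $\varsigma=-1$, then $D$ is even. Suppose that three thresholds $b,b',b''$ have $\varsigma=-1$. Eliminating $\sigma(-\,\cdot)$ from the two resulting identities gives
$$\Delta_{b-b'}\Delta_{b'-b''}\Delta_{b''-b}\,\sigma=0.$$
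A periodic function with a limit at infinity is constant. Applying this three times shows that $\sigma$ is constant, a contradiction. □

We now turn to the order. In Lemmas 3.5–3.7 we assume that $\sigma\in\mathcal H^\kappa(J)$ with $\kappa>m$, that $\sigma$ is nowhere polynomial on $J$, and that $b\in J$ is rough. We fix $A$ and $q$ as in Lemma 3.2 for $v=\sigma$. Constants do not depend on $T$, nor on the parameters $K$ and $L$ below.

The next lemma turns the single threshold into a free threshold for a new transfer function $g$.

**Lemma 3.5.** *There are $n_0$, $\Gamma\ge2$ and $c_0>0$ such that for every $T\ge1$ there are $g\in C^m(\mathbb R)$ and a real Schwartz function $\psi$ with the following properties.*

(i) *The function $x\mapsto g(w\cdot x+c)$ belongs to $\mathcal N_{n_0}(b)$ for all $w\in\mathbb R^d$ and $c\in\mathbb R$.*

(ii) *$\|g\|_*\le C$, and $\|\Delta_y^qg\|_*\le Cy^\kappa$ for $y>0$.*

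(iii) *$\int g\psi\ge3c_0/4$. Here $\psi=(V_\Gamma-V_{1/\Gamma})v$ for some $v$ supported in $[-T,T]$ with $\|v\|_2=1$.*

*Proof.* Let $S$ be given by Lemma 3.2, and put $g=\Delta_1^qS$.

(i) First let $d=1$. Let $p\le q$ be the largest integer such that $\Pi_{p-1}\subset\mathcal N_{n_1}(b)$ for some $n_1$. The numbers $p$ and $n_1$ do not depend on $T$.

Call $F$ a *$p$-limit* if it is the limit, in $C^m$ on compact sets, of functions $a_k\sigma(t_k+h_k\,\cdot)+P_k'$ with $t_k\to b$, $h_k\to0$ and $P_k'\in\Pi_{p-1}$. Affine changes of variable preserve $p$-limits. Since $b$ is generic, the restriction of a $p$-limit to $[-1,1]$ lies in $\overline{\mathcal A_p(b,\rho)}$ for every $\rho$. It therefore lies in $\mathcal N_{n_1+1}(b)$.

Write the polynomials of Lemma 3.2 as $P_k=P_k'+P_k''$, where $P_k'\in\Pi_{p-1}$ and $P_k''$ is a combination of $x^p,\dots,x^{q-1}$. Suppose that $\|P_k''\|$ is unbounded. Then $p<q$, and a subsequence of $(S_k+P_k')/\|P_k''\|$ converges to a polynomial of degree at least $p$. This polynomial is a $p$-limit, and the span of its translates contains $\Pi_p$. This contradicts the maximality of $p$.

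So a subsequence of $P_k''$ converges to some $P''$, and $S-P''$ is a $p$-limit. Since $g=\Delta_1^q(S-P'')$, part (i) holds with $n_0=(q+1)(n_1+1)$. For general $d$, compose with a linear form that maps $Q$ onto $[-1,1]$.

(ii) By (3), $\|g\|_*\le C$. For $y\le1$, cover an interval of length $2T$ by $\lceil1/y\rceil$ intervals of length $2Ty$. Then (3) gives $\|\Delta_y^qS\|_*\le Cy^\kappa$, and (ii) follows. By (b), we also have
$$\|\Delta_yg\|_*\le C|y|^{\min(\kappa,1)/2}. \tag{5}$$

(iii) The equality $\Omega_S(0,1)=1$ and (5) give $\|g\|_{L_2[-T,T]}\ge c_0>0$.

For an integer $Y\ge1$, the function $\bar g=Y^{-q}\Delta_Y^qS$ is an average of translates $g(\cdot+j)$ with $0\le j\le qY$. By (3), $\|\bar g\|_*\le CY^{A+1/2-q}=CY^{-1/2}$. Hence
$$\|V_{1/\Gamma}g\|_*\le\|V_{1/\Gamma}\bar g\|_*+\|V_{1/\Gamma}(g-\bar g)\|_*\le C(Y^{-1/2}+Y/\Gamma).$$
Using (b), choose $Y$ and then $\Gamma$ so that $\|g-(V_\Gamma-V_{1/\Gamma})g\|_*\le c_0/4$. Let $v$ be the restriction of $g$ to $[-T,T]$, normalized in $L_2$. Then $\int g\psi\ge c_0-c_0/4$. □

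Fix $0<\epsilon<\frac12\min(1,\kappa-m)$. For an integer $L\ge1$ put
$$\eta=L^{\epsilon-\kappa-1/2}.$$
We next suppress the high frequencies of $g$.

**Lemma 3.6.** *Some linear combination $G$ of at most $(q+1)L$ translates of $g$ satisfies $\int G\psi\ge c_0/2$ and $\|G^{(r)}\|_\infty\le C$ for $r\le m$. Moreover $G=H+E$, where $\|H^{(k)}\|_\infty\le CL^{\epsilon k}$ for all $k\ge0$, and*
$$\|E^{(r)}\|\le C\eta L^r,\qquad \|\Delta_yE^{(r)}\|\le C\eta L^r(L|y|)^\epsilon \tag{6}$$
*for $r\le m$ and $|y|\le T$, in both $L_2[-3T,3T]$ and $L_\infty[-3T,3T]$.*

*Proof.* Take a smooth probability density $\varphi$ supported in $[0,y_0]$, with $\varphi\le2/y_0$ and $y_0\le1$. Divide $[0,y_0]$ into $L$ equal intervals $I_l$. Let $\pi_l$ be Lagrange interpolation at $q$ equally spaced points of $I_l$. Choose $\tau_l\in I_l$ independently and uniformly, and define
$$\beta(u)=\sum_l\Big(\int_{I_l}\varphi\,\pi_lu+|I_l|\,\varphi(\tau_l)\,(u-\pi_lu)(\tau_l)\Big).$$
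This measure has total mass $1$ and at most $(q+1)L$ atoms. Its variation is bounded independently of $y_0$ and $L$. Put
$$G(t)=\beta(g(t+\cdot)),\qquad \widetilde G(t)=\int\varphi(y)g(t+y)\,dy.$$
We have $|\int u\psi|\le C\|u\|_*$ for every $u$. So (5) gives $\int G\psi\ge c_0/2$ once $y_0$ is fixed small enough. The bounds on $G^{(r)}$ follow from (b).

The measure $\beta-\varphi\,dy$ is a sum of independent random measures $X_l$ on $I_l$. Each has mean zero, has variation at most $C/L$, and annihilates $\Pi_{q-1}$. By Taylor's formula and (b), the function $t\mapsto X_l(g_j^{(k)}(t+\cdot))$ has $*$-norm at most
$$CL^{-1}2^{j(k-\kappa)}\min(1,2^j/L)^q.$$

Let $W=[-4T,4T]$, and let $F_j$ be the dyadic pieces of $G-\widetilde G$. We apply (c) in $L_2(W)$ and in $L_p(W)$ with $p=1/\epsilon$, together with the inequality
$$\|u\|_{L_\infty(W)}\le2^{j/p}\big(\|u\|_{L_p(W)}+2^{-j}\|u'\|_{L_p(W)}\big).$$
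Writing $\|\cdot\|_W$ for the sum of the $L_2(W)$ and $L_\infty(W)$ norms, we obtain
$$\mathbb E\|F_j^{(k)}\|_W\le CL^{-1/2}2^{j(k-\kappa+\epsilon)}\min(1,2^j/L)^q,\qquad k\le m+1.$$
Since $m+2\epsilon<\kappa<q$, summation shows that some outcome satisfies
$$\sum_{j\ge0}\sum_{k\le m+1}2^{-jk}\max(1,2^j/L)^{m+\epsilon}\|F_j^{(k)}\|_W\le C\eta .$$
Because $\min(1,2^j|y|)\le(L|y|)^\epsilon(2^j/L)^\epsilon$, this gives (6) for $G-\widetilde G$.

Finally, put $H=V_{L^\epsilon}\widetilde G$. Bernstein's inequality bounds its derivatives as stated. Each derivative of $\widetilde G$ has bounded $*$-norm. So (b), applied with a large smoothness exponent, gives $\|(\widetilde G-H)^{(k)}\|_*\le C\eta$ for $k\le m+1$. Thus (6) holds for $E=G-H$. □

**Lemma 3.7.** *There is $M$ with the following property. Let $K,L\ge1$ be integers. Let $f$ be a real Schwartz function on $\mathbb R^d$, with $\widehat f$ supported in the unit ball and*
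$$|f(y)|\le(1+\operatorname{dist}(y,2KQ))^{-M}.$$
*Then there is $N\in\mathcal N_k(b)$, with $k\le CK^dL^{1+2d\epsilon}$, such that*
$$\|D^\alpha(f(K\,\cdot)-N)\|_{\infty,Q}\le C(KL)^{|\alpha|}L^{2\epsilon-\kappa-1/2},\qquad |\alpha|\le m.$$

*Proof.* Take $T=16\Gamma\sqrt d\,KL^\epsilon$, and let $\psi$ and $G$ be as above. Choose $M$ with $\epsilon(M-d-1)\ge\kappa+\frac12$. We work on the cube $KQ$.

*Integral representation.* With $\gamma=\int G\psi$ and $\widehat u(\xi)=\int u(x)e^{-i\xi\cdot x}dx$, define the real function
$$a(w,c)=\frac1{(2\pi)^{d+1}\gamma}\int\widehat f(-\tau w)\,|\tau|^d\,\widehat\psi(\tau)\,e^{i\tau c}\,d\tau .$$
The support of $\widehat\psi$ lies in $1/(2\Gamma)\le|\tau|\le\Gamma$. So $a(w,c)=0$ for $|w|>2\Gamma$. The substitution $\xi=-\tau w$ gives $\int a(w,t-w\cdot x)\,dw=f(x)\psi(t)/\gamma$. Multiplying by $G(t)$ and integrating, we get
$$f(x)=\iint a(w,c)\,G(w\cdot x+c)\,dw\,dc. \tag{7}$$
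The same substitution and Plancherel's theorem give $\|a\|_2^2\le C\|f\|_2^2\le CK^d$.

We also have $a(w,c)=C\gamma^{-1}\int f(y)\psi_1(w\cdot y+c)\,dy$, where $\widehat\psi_1=|\tau|^d\widehat\psi$. The function $\psi_1$ is the convolution of $v$ with a fixed Schwartz function. Hence
$$|\psi_1(t)|\le C(1+\operatorname{dist}(t,[-T,T]))^{-M}.$$
Let $|c|\ge2T$, and split the integral according to whether $|w\cdot y|\ge|c|/4$. In the first part $\operatorname{dist}(y,2KQ)\ge|c|/(16\Gamma)$. In the second, $w\cdot y+c$ is at distance at least $|c|/4$ from $[-T,T]$. Thus $|a(w,c)|\le C|c|^{d-M}$.

Consequently, restricting (7) to $\Theta=\{|w|\le2\Gamma,\ |c|\le2T\}$ changes it by at most $CT^{d+1-M}\le C\eta$ in $C^m$.

*Discretization.* Let $\|a\|$ be the norm in $L_2(\Theta)$, which we may assume positive. Let $\mu$ be the probability measure on $\Theta$ with density $p=\frac12(a^2/\|a\|^2+1/|\Theta|)$, and put $z=a/p$. Then
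$$z^2p\le2\|a\|^2\le CK^d,\qquad |z|\le\|a\|\,|\Theta|^{1/2}\le CK^{d/2}T^{1/2}. \tag{8}$$
The restricted integral is $\int z\,G(w\cdot x+c)\,d\mu$.

Put $\ell=m+\lceil e^2L^\epsilon T\rceil$ and $n=\ell^d$. Then $\max(K^d,T)\le n\le CK^dL^{2d\epsilon}$. Let $\mathcal V$ be spanned by the functions $z\,w^\beta H^{(|\beta|)}(c)$ with $|\beta|<\ell$.

For $|\alpha|=r\le m$ and $x\in KQ$, put
$$h_{\alpha,x}(w,c)=z\,w^\alpha E^{(r)}(w\cdot x+c).$$
Let $\Lambda_j=KQ\cap2^{-j}L^{-1}\mathbb Z^d$. Level $0$ of the family $\mathcal F$ consists of the $h_{\alpha,x}$ with $x\in\Lambda_0$. Level $j\ge1$ consists of the differences $h_{\alpha,x}-h_{\alpha,x'}$, where $x\in\Lambda_j$ and $x'$ is a chosen nearest point of $\Lambda_{j-1}$.

Level $j$ has at most $C(KL2^j)^d$ members. So Lemma 2.2 applies with $\lambda_h^2=C(1+j+\log L)$ on that level. By (6) and (8), each member of level $j$ satisfies
$$n^{-1/2}\|h\|_{L_2(\mu)}+n^{-1}\|h\|_\infty\le C\eta L^r2^{-j\epsilon}.$$
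Let $\mu'$ be the resulting measure. Summing over the levels and using continuity in $x$, we obtain
$$\Big|\int h_{\alpha,x}\,d(\mu-\mu')\Big|\le C(1+\log L)\,\eta L^r,\qquad x\in KQ. \tag{9}$$

To treat $H$, expand $H(w\cdot x+c)$ about $c$ to degree $\ell-1$. After multiplication by $z$, the Taylor polynomial lies in $\mathcal V$, and so do its $x$-derivatives. It therefore has the same integral for $\mu$ and $\mu'$. Since $|w\cdot x|\le T$, the $x$-derivatives of order $r$ of the remainder, multiplied by $z$, are at most
$$C|z|\,\frac{L^{\epsilon\ell}T^{\ell-r}}{(\ell-r)!}\le CT^{(d+1)/2}L^{\epsilon m}e^{-L^\epsilon T}\le C\eta. \tag{10}$$

Put $N(x)=\int z\,G(Kw\cdot x+c)\,d\mu'$. By Lemmas 3.5 and 3.6, it lies in $\mathcal N_k(b)$ with $k=128n(q+1)Ln_0$. The error estimate follows from (7), (9) and (10). □

We can now prove the main theorem.

**Theorem 3.8.** *Let $\sigma\in C^m(\mathbb R)$ be nowhere polynomial on an open interval $J$, with $\sigma\in\mathcal H^\kappa(J)$ for some $\kappa>m$. Let $b\in J$ be generic, and let*
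$$m<s<m+d\big(\kappa-m+\tfrac12\big).$$
*For every $f\in\mathcal H^s(Q)$, $n\ge1$ and $\rho>0$, there is a network $N(x)=\sum_{i=1}^na_i\sigma(w_i\cdot x+b)$ with all $|w_i|<\rho$ such that*
$$\|D^\alpha f-D^\alpha N\|_{\infty,Q}\le Cn^{-(s-|\alpha|)/d}\|f\|_{\mathcal H^s},\qquad |\alpha|\le m.$$
*The constant $C$ does not depend on $f$, $n$ or $\rho$.*

*Proof.* It suffices to find $N\in\mathcal N_n(b)$, and we may assume $\|f\|_{\mathcal H^s}=1$. Extend $f$ to a function supported in $2Q$ with $\mathcal H^s$ norm at most $C$. If $b$ is smooth, the result follows from Lemma 3.1 and the simultaneous Jackson theorem for polynomials [1].

Let $b$ be rough. The dyadic pieces of $f$ satisfy the standard estimates
$$|f_j(x)|\le C_M2^{-js}(1+2^j\operatorname{dist}(x,2Q))^{-M},\qquad \|D^\alpha f_j\|_\infty\le C2^{-j(s-|\alpha|)}.$$
So Lemma 3.7 applies, with $K=2^j$, to a fixed multiple of $2^{js}f_j(2^{-j}\,\cdot)$.

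The assumption on $s$ gives $s-r<d(\kappa-r+\frac12)$ for all $r\le m$. We can therefore choose $\epsilon$ small and $\theta$ close to $d$ so that
$$\theta(1+2d\epsilon)<d,\qquad \theta\big(\kappa-r+\tfrac12-2\epsilon\big)>s-r\quad(r\le m).$$
For $0\le j\le k$, approximate $f_j$ using $L_j=\lceil2^{\theta(k-j)}\rceil$, and add the approximants. The number of neurons is at most
$$C\sum_{j\le k}2^{jd}L_j^{1+2d\epsilon}\le C2^{kd}.$$
The error in a derivative of order $r\le m$ is at most
$$C\sum_{j\le k}2^{-j(s-r)}L_j^{-(\kappa-r+1/2-2\epsilon)}+C\sum_{j>k}2^{-j(s-r)}\le C2^{-k(s-r)}.$$
Take the largest $k$ for which the number of neurons is at most $n$. For the finitely many remaining $n$, take $N=0$. □

In one variable we obtain an estimate of the form considered in [6].

**Corollary 3.9.** *Let $\sigma$ and $b$ be as in Theorem 3.8, with $\kappa>m+\frac12$. For $f\in C^m[-1,1]$, $n\ge1$ and $\rho>0$, some $N\in\Sigma_n(b,\rho)$ satisfies*
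$$\|f^{(r)}-N^{(r)}\|_{\infty,[-1,1]}\le\frac C{n^{m-r}}\Big(\omega\Big(f^{(m)},\frac1n\Big)+\frac{\|f\|_{C^m}}n\Big),\qquad 0\le r\le m,$$
*where $\omega$ is the modulus of continuity.*

*Proof.* Extend $f$ so that $f^{(m)}$ is constant on each side of $[-1,1]$. Convolve it, at scale $1/n$, with a compactly supported smooth kernel that reproduces $\Pi_m$. With $\omega=\omega(f^{(m)},1/n)$, the result $\tilde f$ satisfies
$$\|f^{(r)}-\tilde f^{(r)}\|_\infty\le Cn^{r-m}\omega,\qquad \|\tilde f\|_{\mathcal H^{m+1}}\le C(n\omega+\|f\|_{C^m}).$$
Apply Theorem 3.8 to $\tilde f$ with $s=m+1$. □

If $\sigma$ is a polynomial near $b$, small weights give only polynomials of bounded degree. Our last result shows that large weights do not restore the order in general. This contrasts with free thresholds, for which any non-affine piecewise linear $\sigma$ approximates $x^2$ to order $n^{-2}$.

**Theorem 3.10.** *Let $\varepsilon_n\to0$. There is a continuous non-polynomial piecewise linear $\sigma$, with finitely many knots in each bounded interval, that has the following property. For every $b$ and all sufficiently large $n$,*
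$$\|x^2-N\|_{\infty,[0,1]}\ge\varepsilon_n\qquad\text{for all }N\in\Sigma_n(b,\infty).$$

*Proof.* Choose increasing $n_k$ with $\varepsilon_n\le k^{-3}$ for $n>n_{k-1}$. It suffices to prove a lower bound $c_bk^{-2}$ for $n\le n_k$ and large $k$. We measure distances between positive numbers by $|\log(x/x')|$, and sets by $dx/x$.

*Construction.* We define $\sigma=\sum_{k\ge1}\sigma_k$ inductively. Let $M_k$ be the number of knots of $\sigma_{<k}=\sum_{j<k}\sigma_j$. Let $\sigma_k$ be continuous, piecewise linear and supported in $k\le|t|\le k+\eta_k$. Its knot set $Z_k$ is chosen to have more than $n_k(M_k+2)$ points of each sign. We also require that no non-constant affine map, except the identity, sends three points of $Z_k$ into $Z_k$. This holds for a generic choice of knots.

For $|b|\le k/2$, the *kinks of level $j$* of a weight $w\ne0$ are the positive numbers $(z-b)/w$ with $z\in Z_j$. By compactness, any sufficiently small $\delta_k\le\frac12$ has two properties, uniformly in $b$.

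(A) Distinct kinks of level $k$ of one weight are more than $2\delta_k$ apart.

(B) If three kinks of level $k$ of $w$ lie within $\delta\le\delta_k$ of kinks of level $k$ of $w'$, then $ww'>0$ and $|\log(w/w')|\le\delta$.

For (B), a limit of violations would give a non-identity affine map sending three points of $Z_k$ into $Z_k$. We choose the parameters so small that
$$n_kM_k\delta_k\to0,\qquad n_k\eta_k\to0,\qquad 2n_k\sum_{j>k}\eta_j\le10^{-n_k^2-1}\delta_k .$$
After choosing $\delta_k$, we multiply $\sigma_k$ by a large constant, specified below. This changes neither $Z_k$ nor $\delta_k$.

*Clusters.* Let $n\le n_k$ and $|b|\le k/2$. We may assume $|N|\le2$ on $[0,1]$. Choose $\delta=10^{-i}\delta_k$, with $0\le i\le n^2$, so that no two weights of the same sign have $|\log(w/w')|\in(\delta/10,\delta]$. The nonzero weights then split into clusters of diameter at most $\delta/10$. For one neuron, the levels above $k$ contribute only on a set of measure at most $2\sum_{j>k}\eta_j$. For the whole network, this set has measure at most $\delta/10$.

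Consider a cluster $\mathcal C$ containing a weight $w$ with $|w|\ge8k$. All kinks of level $k$ of $w$ lie in $(0,\frac12)$. By (A) and (B), one of them, say $x_0=(z-b)/w$, is more than $\delta$ away from all kinks of lower level and from all kinks of level $k$ of other clusters.

On each of the two intervals $\delta/10<|\log(x/x_0)|<\delta$, the network therefore agrees with an affine function outside a set of measure $\delta/10$. These two affine functions have slopes $O(1/(\delta x_0))$ and constant terms $O(1/\delta)$. Their difference is
$$\pm c_z\sum_{i\in\mathcal C}a_i(w_ix+b-z),$$
where $c_z$ is the jump of $\sigma'$ at $z$. Hence
$$\Big|\sum_{i\in\mathcal C}a_i\Big|+\Big|\sum_{i\in\mathcal C}a_iw_i/w\Big|\le\frac C{\delta|c_z|}. \tag{11}$$

Now let $x$ be more than $\delta$ away from the lower-level kinks of $w$. Then all $w_ix$ with $i\in\mathcal C$ lie in one affine piece $\alpha+\beta t$ of $\sigma_{<k}(b+t)$. The contribution of these levels from $\mathcal C$ is
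$$\alpha\sum_{i\in\mathcal C}a_i+\beta wx\sum_{i\in\mathcal C}a_iw_i/w.$$
Since $\sigma_{<k}$ has compact support, $|\alpha|+|\beta wx|$ is bounded in terms of $k$ and $\sigma_{<k}$ alone. By (11), we can scale $\sigma_k$ so that this contribution is always at most $k^{-3}/n_k$.

*Conclusion.* Outside a set of measure at most $2n_kM_k\delta_k+2n_k\sum_{j\ge k}\eta_j$, which tends to $0$, all such clusters together contribute at most $k^{-3}$. The remaining neurons have $|w_i|<8k$. They are affine on $[0,\ell/(8k)]$, where $0<\ell\le1$ is chosen so that $\sigma$ has no knot $t$ with $0<|t-b|<\ell$.

Thus $N$ is within $k^{-3}$ of an affine function on all but a vanishing proportion of $[\ell/(16k),\ell/(8k)]$. On such a set, $x^2$ deviates from every affine function by at least a constant times $\ell^2k^{-2}$. This gives the required bound for large $k$. □
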